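# TWINEX: Exact Density-Based Clustering for All (ε, MinPts) with Subquadratic Space and Distance Cost

Claude

*Autonomous unpublished manuscript*

The clusters found by DBSCAN depend on a radius $\varepsilon$ and a threshold *MinPts*, and an index lets a user vary them without starting over. For $n$ objects under an arbitrary distance function, known exact indexes leave three gaps: (a) Linear-space indexes such as FINEX and FB vary *only one* parameter per query. (b) Varying both, with $MinPts\le K$, takes space proportional to $nK$, which is *quadratic* for unrestricted *MinPts*. (c) It is *unknown* whether these costs are necessary.

We present TWINEX, which answers every query with $MinPts\le K$ exactly, using $\tilde O(nK/\sigma)$ words and $\tilde O(\sigma^3n^2/K)$ distance evaluations for any $1\le\sigma\le K^{1/3}/2$. For $K=n$, both quantities can be $\tilde O(n^{7/4})$. The remaining work of a query is $\tilde O(n^2)$ word operations. We also prove that an index of $S$ bits, $n\le S\le nK/600$, needs $\Omega(n^3/S)$ evaluations. Finally, we characterize the parameter sets that admit linear space and strongly subquadratic distance cost: they are the sets of bounded width in the density order.

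CCS Concepts: • **Information systems → Clustering**; • **Theory of computation → Data structures design and analysis**.

Additional Key Words and Phrases: DBSCAN, index, space–time trade-off, lower bound

## 1 INTRODUCTION

DBSCAN [8] calls an object a *core* if at least *MinPts* objects lie within distance $\varepsilon$ of it. Nearby cores form clusters, which also absorb the neighbors of their cores. The method needs nothing but a symmetric distance function, so it applies to sets, strings, and other objects that are expensive to compare. Suitable parameters are usually found by trial, and each trial may evaluate $\Theta(n^2)$ distances. From now on we write $m$ for *MinPts*.

***FINEX' Limitation.*** The FINEX index of Thiel et al. [14] occupies $O(n)$ words. Its main guarantee [14, Theorem 5.6] is an exact clustering for every radius up to a generating radius, with $m$ fixed. A second query type raises $m$ with the radius fixed. No query changes both parameters, and a query may still evaluate $\Theta(n^2)$ distances (Example 3.3).

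***State-of-the-Art Index.*** Zhao et al. [15] settled the case of fixed $m$: their index FB has linear size and answers every radius in time linear in the output. One copy per threshold serves all $m\le K$ in $O(nK)$ words, the same bound as for the graph CORE-SG [1]. For unrestricted $m$, one must therefore choose between quadratic space and quadratically many evaluations per query.

***TWINEX.*** We show that this choice can be avoided. To our knowledge, TWINEX is the first exact index for all pairs $(\varepsilon,m)$ and all distance functions whose size and number of evaluations are both $O(n^{2-\Omega(1)})$. Table 1 compares the bounds.

Table 1. Worst-case bounds; $k$ is the number of non-noise objects, and $\tilde O$ hides polylogarithmic factors in $n$.

| Index | Queries | Words | Evaluations | Other query work |
|---|---|---|---|---|
| FINEX [14] | one parameter varies | $O(n)$ | $\Theta(n^2)$ | $O(n^2)$ |
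| FB [15] | all $\varepsilon$, fixed $m$ | $O(n)$ | at most $O(1+k)$ | $O(1+k)$ |
| $K$ copies of FB | all $\varepsilon$, $m\le K$ | $O(nK)$ | at most $O(1+k)$ | $O(1+k)$ |
| Theorem 4.3 | any set of width $w$ | $O(nw)$ | $0$ | $O(\log(2w)+k)$ |
| **Theorem 5.6** | all $\varepsilon$, $m\le K$ | $\tilde O(nK/\sigma)$ | $\tilde O(\sigma^3n^2/K)$ | $\tilde O(n^2)$ |
| **Corollary 5.7** | all $\varepsilon$, all $m$ | $\tilde O(n^{7/4})$ | $\tilde O(n^{7/4})$ | $\tilde O(n^2)$ |

***Contributions.***

(1) *Both Parameters Below $nK$ Space:* For every $K=n^{\Omega(1)}$, TWINEX saves a polynomial factor over $nK$ in space and, simultaneously, a polynomial factor over $n^2$ in evaluations (Theorem 5.6).

(2) *A Sharp Threshold:* With $O(nK)$ words, no evaluation is needed. With $nK/600$ bits, $\Omega(n^2/K)$ evaluations are needed, and TWINEX matches this up to polylogarithmic factors. If queries see only distances within their own radius, the cost jumps to $\Omega(n^2)$ (Corollary 6.3).

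(3) *The Reach of Linear Space:* Every parameter set of bounded width has a linear-space index with output-linear query time and no evaluations. This covers both query types of FINEX. For unbounded width, linear space is impossible even with $O(n^{2-\delta})$ evaluations (Theorem 6.4).

***Paper Outline.*** Section 2 reviews earlier work, and Section 3 fixes definitions and the cost model. Section 4 orders the parameter pairs and derives the index for small width. Section 5 develops TWINEX, Section 6 gives the lower bounds, and Section 7 concludes. The proofs are collected in Appendix A.

## 2 RELATED WORK

***Indexing Structures.*** OPTICS [2] encodes all radii for one threshold but can lose border objects. FINEX [14] recovers them at query time. HDBSCAN [4] represents the clusters of cores by a minimum spanning tree, and CORE-SG [1] contains such a tree for every $m\le K$. Rolle and Scoccola [13] obtain hierarchies from monotone curves in the parameter plane. Theorem 4.3 is a simple combination of spanning trees, monotone curves, and Dilworth's theorem [6]. Its special case of fixed $m$ is the guarantee of FB [15], for which we claim no novelty.

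***Function Inversion.*** Hellman [11] and Fiat and Naor [9] invert functions by storing only the ends of chains. Aronov et al. [3] apply this to counting and selection in implicit sets, and Dinur et al. [7] improve the counting time. The method of Section 5.1, including its cubic dependence on $\sigma$, belongs to this line of work. We give a direct proof of the variant we need, in which only $K$ of the $n$ distances of an object matter.

***Succinct Matrix Structures.*** Larsen and Williams [12] and Chakraborty et al. [5] compute Boolean matrix–vector products with few probes by greedily storing empty or sparse submatrices. Section 5.2 borrows this greedy principle. The new step is to store entire failed searches in linear space, which handles connectivity and all radii at once. Theorem 6.2 hides one entry in each block of a row, as the lower bound in [5] does. Theorem 6.4 uses induced matchings, a standard source of space lower bounds (e.g., [10]).

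## 3 PRELIMINARIES

### 3.1 Density-Based Clustering

Let $D=[n]=\{1,\dots,n\}$, and let $d:D\times D\to\mathbb R_{\ge0}$ be symmetric with $d(p,p)=0$. The triangle inequality is not assumed. Put $N_\varepsilon(p)=\{q:d(p,q)\le\varepsilon\}$ and $\Pi_K=\mathbb R_{\ge0}\times[K]$. The function $\log$ is binary.

*Definition 3.1 (Core Graph).* Let $M_m(p)$ be the $m$-th smallest of the $n$ values $d(p,q)$. Object $p$ is a *core* for $\pi=(\varepsilon,m)$ if $M_m(p)\le\varepsilon$, that is, if $|N_\varepsilon(p)|\ge m$. The *core graph* has the cores as vertices and joins two of them if their distance is at most $\varepsilon$.

*Definition 3.2 (Exact Clustering).* An *exact clustering* has one cluster for each connected component of the core graph. A non-core within distance $\varepsilon$ of some core is put into the cluster of one such core. All other non-cores are *noise*.

This is [14, Definition 3.5] in graph terms. An answer lists the $k$ non-noise objects with their cluster labels.

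### 3.2 Cost Model

The function $d$ is a black box, and one call to it is an *evaluation*. The size of an index excludes the objects themselves. A word has $\Theta(\log n)$ bits and can hold an identifier, a distance, or a radius. Our algorithms only compare distances and radii, so they also work with real-valued registers. Queries are deterministic and always correct, and all query bounds hold in the worst case.

### 3.3 Limitations

*Example 3.3.* Split $D$ into halves $X$ and $Y$. Let distances be $1$ inside $X$, $3/2$ inside $Y$, and $2$ across. Build FINEX for $(2,3)$ starting in $Y$, so that $Y$ precedes $X$ in its ordering. At radius $1$, the only cluster is $X$, and every object of $Y$ is a candidate in the sense of [14, Theorem 5.6]. Rejecting the candidates takes $n^2/4$ evaluations.

For fixed $m$, the outcome of this verification can be stored. The difficulty with variable $m$ is that each object has $K$ core distances, and each threshold may need a different spanning forest.

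## 4 FORMALIZATION OF PARAMETER SETS

We first identify the property of a query set that makes linear space possible.

*Definition 4.1 (Density Order and Width).* Write $(\varepsilon,m)\preceq(\varepsilon',m')$ if $\varepsilon\le\varepsilon'$ and $m\ge m'$. The *width* of $\Pi\subseteq\Pi_n$ is the largest size of an antichain in $\Pi$, that is, of a sequence of pairs with $\varepsilon_1<\dots<\varepsilon_w$ and $m_1<\dots<m_w$.

The queries of FB have width $1$, those of FINEX have width at most $2$, and $\Pi_K$ has width $K$.

*Definition 4.2 (Staircase).* Values $\infty=r_0\ge r_1\ge\dots\ge r_n=0$ define the *staircase* $\{(\varepsilon,m)\in[0,\infty]\times[n]: r_m\le\varepsilon\le r_{m-1}\}$.

**Theorem 4.3 (Staircase Index).** *A set $\Pi$ of width $w$ is covered by $w$ staircases. Given such a cover, an index of $O(nw)$ words can be built in $O(wn^2)$ time. It returns an exact clustering for every $\pi\in\Pi$ in $O(\log(2w)+k)$ time without any evaluation.*

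Along a staircase, cores and edges only appear and never vanish. One spanning tree and one pointer per object therefore describe all its clusterings.

## 5 CLUSTERING WITH TWINEX

To go below $nK$ words, we can store neither all core distances nor all spanning trees. TWINEX has one component to replace each.

### 5.1 Recovering Core Distances

Let $\sigma\ge1$ be an integer with $8\sigma^3\le K\le n$, and set
$$R=\lfloor K/\sigma\rfloor,\qquad u=\lfloor R/(8\sigma^2)\rfloor,\qquad J=\lceil32\sigma^2\ln(4n^2)\rceil,\qquad \ell=\lceil(2n/K)\ln(4JRn)\rceil .$$

***Index Structure.*** For each $p$, sort the objects $q$ by the key $(d(p,q),q)$. The first $R\sigma$ objects are *near* $p$. Cut them into $R$ *buckets* of $\sigma$ consecutive objects, and store the last key of each bucket. One evaluation then tells whether $q$ is near $p$ and, if so, gives its bucket number $f_p(q)\in[R]$. The values $M_m(p)$ with $R\sigma<m\le K$ are stored explicitly.

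The index also has $J$ random *tables*, shared by all objects. A table consists of $R$ rows of $\ell$ objects each, together with $u$ *start states* in $[R]$. All entries are independent and uniform.

Fix $p$ and a table. A *step* from state $y\in[R]$ finds the first object $q$ in row $y$ that is near $p$, *emits* $q$, and moves to state $f_p(q)$. From each start state we take a *walk* of $\sigma$ steps. A walk is *kept* if its $\sigma+1$ states are distinct and none of them occurs on an earlier walk for this object and table. For each object and table, we store the first and last states of the kept walks, sorted by last state.

```
Algorithm 1: ReportBucket(p, y)
1  foreach table do
2      starting at y, take at most σ−1 steps, stopping at the first
           stored last state (possibly y itself)
3      if a stored last state was reached then
4          replay its walk from the stored first state
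5          collect every emitted q with f_p(q) = y
6  return the set of collected objects
```

The construction redraws the tables until every step is defined and, for every $p$, each near object is emitted on some kept walk. To obtain $M_m(p)$ for $m\le R\sigma$, we report and sort bucket $\lceil m/\sigma\rceil$.

**Theorem 5.1 (Core Distances).** *This structure has $O((nK/\sigma)\log^2n)$ words and is built in expected polynomial time. For every $p$ and $m\le K$, it returns $M_m(p)$ with $O(\sigma^3(n/K)\log^2n)$ evaluations and word operations.*

### 5.2 Connecting the Cores

Once the cores are known, Algorithm 2 finds the clusters by a graph search. It may consult a test `Skip`, which must return true only for pairs at distance greater than $\varepsilon$.

```
Algorithm 2: Expand(ε, Cores)
 1  U ← D;  clock ← 0;  scan(p) ← exit(p) ← n+1 for all p
 2  while U contains a core do
 3      move the smallest core o from U to a new cluster
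 4      exit(o) ← clock+1;  Q ← queue containing o
 5      while Q is not empty do
 6          p ← Q.pop();  clock ← clock+1;  scan(p) ← clock
 7          foreach q in U, in increasing order, do
 8              if not Skip(p,q) and d(p,q) ≤ ε then
 9                  move q from U to the current cluster;  exit(q) ← clock
10                  if q is a core then Q.push(q)
11  return the clusters          // U is the noise
```

An ordered pair that reaches line 8 is a *hit* if $d(p,q)\le\varepsilon$ and a *miss* otherwise. The hits and misses do not depend on `Skip`. There are at most $n$ hits, but there may be $\Theta(n^2)$ misses. All the misses of a run nevertheless have a description of linear size.

*Definition 5.2 (Record).* The *record* of $\pi=(\varepsilon,m)$ consists of the final arrays $\mathit{scan}$ and $\mathit{exit}$ and the smallest distance $\lambda$ in $D$ that exceeds $\varepsilon$ (with $\lambda=\infty$ if there is none). It *certifies* $(p,q)$ *at radius* $\varepsilon'$ if $\lambda>\varepsilon'$ and $\mathit{scan}(p)<\mathit{exit}(q)$.

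**Lemma 5.3 (Encoding of Misses).** *Algorithm 2 returns an exact clustering. A pair $(p,q)$ is a miss if and only if $\mathit{scan}(p)<\mathit{exit}(q)$. In particular, a pair certified at radius $\varepsilon'$ has distance greater than $\varepsilon'$.*

The record of one query can thus prune another query, even one with a different threshold. A few records suffice to prune them all.

**Lemma 5.4 (Short Record Lists).** *For every $s\ge1$, one can compute in polynomial time a list $\mathcal L_s$ of at most $s$ records with the following property. For every $(\varepsilon,m)\in\Pi_n$, all but at most $n^2/s$ of its misses are certified at radius $\varepsilon$ by a record of $\mathcal L_s$.*

We implement `Skip` by searching $\mathcal L_2,\mathcal L_4,\mathcal L_8,\dots$ in this order for a certificate.

**Theorem 5.5 (Clustering from Cores).** *For $1\le s\le n$, there is an index of $O(ns)$ words that, given any $\pi\in\Pi_n$ and its set of cores, returns an exact clustering with at most $n^2/s+n$ evaluations and $O(n^2\log(2s))$ word operations.*

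### 5.3 Exact $(\varepsilon,m)$-Queries

A TWINEX query recovers $M_m(p)$ for all $p$, compares these values with $\varepsilon$, and runs Algorithm 2.

**Theorem 5.6 (Exact Two-Parameter Query).** *Let $\sigma\ge1$ and $K$ be integers with $8\sigma^3\le K\le n$. For every symmetric distance function, an index of*
$$O\!\left(\frac{nK}{\sigma}\log^2n\right)\text{ words}$$
*can be built in expected polynomial time. For every $\varepsilon\ge0$ and every $m\le K$, it returns an exact clustering with*
$$O\!\left(\frac{\sigma^3n^2}{K}\log^2n\right)\text{ evaluations}$$
*and $O(n^2\log^2n)$ word operations.*

**Corollary 5.7 (All Parameters).** *An index of $O(n^{7/4}\log^2n)$ words answers every pair $(\varepsilon,m)$ exactly with $O(n^{7/4}\log^2n)$ evaluations.*

***Discussion.*** For $K=n^\kappa$ and $0<\gamma<\kappa/3$, the theorem gives $\tilde O(n^{1+\kappa-\gamma})$ words and $\tilde O(n^{2-\kappa+3\gamma})$ evaluations. The query saving concerns evaluations. It lowers the total running time when distances are expensive, but not when a distance costs $O(1)$.

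## 6 LOWER BOUNDS

In this section, an index is any string of $S$ bits computed from $d$. A query reads it for free, computes without limit, and makes at most $T$ evaluations. We call the queries *radius-bounded* if an evaluation reveals $d(p,q)$ when it is at most the query radius and otherwise reveals only that it is larger. Plain neighborhood computations, as in DBSCAN and FINEX, are of this kind.

### 6.1 Space Below $nK$

*Definition 6.1 (Ladder).* Let $L\ge2$. A *$(w,L)$-ladder* consists of pairs $(\varepsilon_{i,j},m_i)$ for $i\in[w]$ and $j\in[L-1]$. Here $3\le m_1<\dots<m_w\le n/2$, and the radii are positive and strictly increasing in the lexicographic order of $(i,j)$.

**Theorem 6.2 (Ladder Bound).** *Let $n\ge16$ and $w\le n/8$. An index that answers all pairs of a $(w,L)$-ladder exactly, for every $d$, satisfies*
$$S+12\,w^2L^2T/n\ \ge\ \lfloor n/8\rfloor\,w\log L .$$
*For radius-bounded queries, the same holds with $w$ in place of $w^2$.*

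**Corollary 6.3 (Cost of Two Parameters).** *Fix $0<\delta<1$, let $n$ be sufficiently large, and let $3\le K\le n$. Every exact index for $\Pi_K$ satisfies the following.*

(a) *If $T\le n^{2-\delta}/K$, or if the queries are radius-bounded and $T\le n^{2-\delta}$, then the index has $\Omega(nK)$ words.*

(b) *If $n\le S\le nK/600$, then $T=\Omega(n^3/S)$. For radius-bounded queries, $T=\Omega(n^2)$.*

*Both statements remain true if the black box is promised to be a Jaccard distance.*

***Discussion.*** By (a), $\Theta(nK)$ words is the optimal size for evaluation-free queries. By (b), an index of $nK/600$ bits needs $\Omega(n^2/K)$ evaluations (for $K\ge600$). This is tight up to polylogarithmic factors: Theorem 5.6 with $\sigma=\lceil\log^4n\rceil$ uses $o(nK)$ bits and $\tilde O(n^2/K)$ evaluations, and DBSCAN itself does so if $K<8\sigma^3$. Part (b) also explains a peculiarity of Algorithm 1. It uses the values of distances larger than $\varepsilon$, which are irrelevant to the requested clustering, and no index with comparable bounds can avoid this.

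### 6.2 Linear Space

**Theorem 6.4 (Width Dichotomy).** *For each $n$, let $\Pi^{(n)}\subseteq\mathbb R_{>0}\times\{3,\dots,\lfloor n/2\rfloor\}$ have width $w_n$. The following are equivalent.*

(a) *$w_n=O(1)$.*

(b) *$\Pi^{(n)}$ has an exact index of $O(n)$ words with $O(1+k)$ query time and no evaluations.*

(c) *For some constant $\delta>0$, $\Pi^{(n)}$ has an exact index of $O(n)$ words with $O(n^{2-\delta})$ evaluations.*

## 7 CONCLUSIONS

Exact density-based clusterings can be indexed for both parameters with subquadratic space and subquadratically many evaluations, under any symmetric distance. Evaluation-free queries for all $m\le K$ require $\Theta(nK)$ words. Linear space is compatible with strongly subquadratic distance cost precisely for parameter sets of bounded width.

***Future Work.*** For polynomial $\sigma$, our bounds on the number of evaluations, roughly $\sigma n^2/K$ and $\sigma^3n^2/K$, do not match. The gap arises only in identifying the cores. We also do not know whether the word operations in Theorem 5.5 can be made strongly subquadratic. Finally, our results are theoretical: the construction time is a polynomial of high degree, and we have not evaluated TWINEX experimentally.

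## A PROOFS

**Theorem 4.3 (Staircase Index).**

PROOF. *Cover.* By Dilworth's theorem [6], a partial order of finite width $w$, whether finite or infinite, is a union of $w$ chains. For a chain $\Gamma$ and $m\in[n]$, put
$$r_m=\sup\{\varepsilon':(\varepsilon',m')\in\Gamma,\ m'>m\},$$
with $\sup\emptyset=0$. Let $(\varepsilon,m)\in\Gamma$. Then $\varepsilon\le r_{m-1}$ by definition. Also $r_m\le\varepsilon$, because every pair of $\Gamma$ with a larger threshold precedes $(\varepsilon,m)$. So $\Gamma$ lies in a staircase.

For each $m$, store the $w$ intervals $[r_m,r_{m-1}]$ sorted by left end. With each prefix, store an interval whose right end is largest. A binary search then finds a staircase containing the query. It remains to index one staircase $\Sigma$ in $O(n)$ words.

*Keys.* If $(\varepsilon,m),(\varepsilon',m')\in\Sigma$ and $m>m'$, then $\varepsilon\le r_{m-1}\le r_{m'}\le\varepsilon'$. Hence $\Sigma$ is a chain, and $\preceq$ agrees on it with the lexicographic order of the keys $(\varepsilon,-m)$. Put $e(p,q)=(d(p,q),-n)$. Then $e(p,q)\le(\varepsilon,-m)$ if and only if $d(p,q)\le\varepsilon$.

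Let $m_p$ be the largest $m$ with $M_m(p)\le r_{m-1}$, and let $\varepsilon_p=\max\{M_{m_p}(p),r_{m_p}\}$. Then $(\varepsilon_p,m_p)\in\Sigma$, and $p$ is a core there and at every later pair. Conversely, let $p$ be a core at $(\varepsilon,m)\in\Sigma$. Then $M_m(p)\le\varepsilon\le r_{m-1}$, so $m\le m_p$. If $m=m_p$, then $\varepsilon\ge\varepsilon_p$ by definition of $\varepsilon_p$. If $m<m_p$, the same follows from the chain property. Thus $p$ is a core at $(\varepsilon,m)$ if and only if $c(p):=(\varepsilon_p,-m_p)\le(\varepsilon,-m)$.

*Index.* Store a minimum spanning tree for the weights $\max\{c(p),c(q),e(p,q)\}$, with its edges sorted by weight. For each $p$, store
$$\mathit{entry}(p)=\min_{q\in D}\max\{c(q),e(p,q)\}$$
and a minimizer $\mathit{anchor}(p)$. Number the objects by increasing entry key.

The condition defining $m_p$ is monotone in $m$. Binary search with linear-time selection on halving subarrays therefore finds $m_p$ in $O(n)$ time. With Prim's algorithm, the construction takes $O(n^2)$ time.

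*Query.* Let $t=(\varepsilon,-m)$. The objects with $\mathit{entry}(p)\le t$ are those with a core in $N_\varepsilon(p)$. They are the non-noise objects and carry the numbers $1,\dots,k$. The edges of weight at most $t$ are the edges of the core graph. By the cycle property of minimum spanning trees, the tree edges among them have the same components.

Read these fewer than $\max\{1,k\}$ tree edges and compute their components. Give each non-noise $p$ the label of $\mathit{anchor}(p)$. The anchor is a core within distance $\varepsilon$ of $p$, so this label is correct for cores and non-cores alike. The time is $O(1+k)$. □

---

**Theorem 5.1 (Core Distances).**

PROOF. From $8\sigma^3\le K$ we get $R\ge8\sigma^2$, $u\ge R/(16\sigma^2)$, and $R\sigma\ge K/2$.

*Construction.* For the analysis, extend every row to an infinite sequence of independent uniform objects. Fix $p$ and one table. The objects emitted at different states are independent and uniform among the $R\sigma$ near objects. Since all buckets have equal size, the successor of each state is uniform in $[R]$.

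Expose the walks in order, revealing a row only when a step uses it. The start of a walk is uniform. As long as the walk has met only new states, its current row is unrevealed, so its next state is uniform given the past. At most $u(\sigma+1)$ states are ever visited. A given walk therefore fails to be kept with probability at most
$$u(\sigma+1)^2/R\le4u\sigma^2/R\le1/2.$$
Objects emitted on kept walks lie in different buckets. Hence the kept walks emit at least $u\sigma/2$ distinct objects in expectation.

Consider a permutation of the near objects that maps buckets to buckets. Apply it to the row entries, and apply the induced permutation of $[R]$ to the row numbers and start states. This preserves the distribution of the table and maps kept walks to kept walks. Such permutations act transitively on the near objects. Each near object is therefore emitted on a kept walk with the same probability, which is at least
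$$\frac{u\sigma/2}{R\sigma}\ge\frac1{32\sigma^2}.$$

The tables are independent. The probability that some near object of some $p$ is missed by all of them is at most $n^2e^{-J/(32\sigma^2)}\le1/4$. The probability that, for some $p$, some row has no near object among its first $\ell$ entries is at most $JRn\,e^{-\ell K/(2n)}\le1/4$. If neither event occurs, the finite tables satisfy both conditions of the construction. These conditions can be checked in polynomial time, and the expected number of attempts is at most two.

*Correctness.* Algorithm 1 collects only members of bucket $y$. Let $q$ be any member. In some table, $q$ is emitted by the $j$-th step of a kept walk $y_0,\dots,y_\sigma$, so $y_j=y$ with $j\ge1$. Line 2 follows $y_j,\dots,y_\sigma$, which takes at most $\sigma-1$ steps. Kept walks are simple and pairwise disjoint, so $y_\sigma$ is the first stored last state it meets. The correct walk is replayed, and $q$ is collected. Sorting the complete bucket yields $M_m(p)$.

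*Cost.* A query makes at most $2\sigma J$ steps. A step makes at most $\ell$ evaluations, each followed by one comparison with the last key of bucket $R$. It then performs $O(1)$ binary searches, whose cost is $O(\log n)=O(\ell)$. Each table contributes at most one object, so sorting and removing duplicates costs $O(J\log J)$. The total is $O(\sigma J\ell)=O(\sigma^3(n/K)\log^2n)$.

Bucket keys and explicit core distances take $O(nR)$ words. The ends of the walks take $O(nJu)=O(nR\log n)$ words. The shared tables take $O(JR\ell)=O(n\sigma\log^2n)$ words. Since $\sigma\le K/\sigma$, the space bound follows. □

---

**Lemma 5.3 (Encoding of Misses).**

PROOF. Every core that enters a cluster is scanned before that cluster is closed, and its scan removes all of its remaining neighbors from $U$. By induction over the clusters, the cores of each cluster form exactly one component of the core graph. A non-core joins the cluster of the first scanned core within distance $\varepsilon$, and it stays in $U$ if there is none. The clustering is therefore exact.

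Fix $q$. There are three cases.

(i) Object $q$ leaves $U$ in line 9 during scan number $c$. It is missed in exactly the scans $1,\dots,c-1$, and $\mathit{exit}(q)=c$.

(ii) Object $q$ leaves $U$ in line 3 after $c$ scans. It is missed in exactly the scans $1,\dots,c$, and $\mathit{exit}(q)=c+1$.

(iii) Object $q$ never leaves $U$. It is missed in all of the at most $n$ scans, and $\mathit{exit}(q)=n+1$.

An object $p$ that is never scanned has $\mathit{scan}(p)=n+1\ge\mathit{exit}(q)$. This proves the equivalence. Finally, a miss has distance greater than $\varepsilon$ and hence at least $\lambda$. A pair certified at radius $\varepsilon'$ thus has distance at least $\lambda>\varepsilon'$. □

---

**Lemma 5.4 (Short Record Lists).**

PROOF. Let $0=\rho_0<\dots<\rho_v$ be the distinct distances in $D$, and let $\rho_{v+1}=\infty$. For fixed $m$, all radii in $[\rho_i,\rho_{i+1})$ have the same set of misses $X_{i,m}$ and the same record, with $\lambda=\rho_{i+1}$.

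Process the pairs $(i,m)$ by decreasing $i$, breaking ties arbitrarily. Let $Y$ be the union of the miss sets of the records chosen so far. Choose the record of $(i,m)$ if $|X_{i,m}\setminus Y|>n^2/s$. Each choice enlarges $Y\subseteq D\times D$ by more than $n^2/s$, so at most $s$ records are chosen. There are $O(n^3)$ pairs $(i,m)$, and each is processed in $O(n^2)$ time.

Now let $\varepsilon\in[\rho_i,\rho_{i+1})$. Immediately after $(i,m)$ is processed, $|X_{i,m}\setminus Y|\le n^2/s$, whether or not its record was chosen. Every record chosen up to that moment has $\lambda\ge\rho_{i+1}>\varepsilon$. By Lemma 5.3, these records certify all of $Y$ at radius $\varepsilon$. □

---

**Theorem 5.5 (Clustering from Cores).**

PROOF. Store $\mathcal L_{2^j}$ for $1\le j\le\lceil\log s\rceil$. These are $O(s)$ records of $O(n)$ words each. `Skip` tests the records list by list, in $O(1)$ time per record, and stops at the first certificate. By Lemma 5.3, it never skips a hit, and the output is exact.

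Distances are evaluated only for hits and for misses that pass all lists. By Lemma 5.4, there are at most $n+n^2/s$ such pairs. At most $n^2/2^{j-1}$ misses reach $\mathcal L_{2^j}$, and each costs $O(2^j)$ there. Every list thus contributes $O(n^2)$ operations. The hits cost $O(ns)$, and the rest of Algorithm 2 costs $O(n^2)$. □

---

**Theorem 5.6 (Exact Two-Parameter Query) and Corollary 5.7 (All Parameters).**

PROOF. Apply Theorem 5.1 to all $n$ objects. This identifies the cores with $O(\sigma^3(n^2/K)\log^2n)$ evaluations and word operations, which is $O(n^2\log^2n)$ because $\sigma^3\le K$. Then apply Theorem 5.5 with $s=\lceil K/\sigma\rceil$. This adds $O(nK/\sigma)$ words, $O(\sigma n^2/K)$ evaluations, and $O(n^2\log n)$ word operations. For the corollary, take $K=n\ge16$ and $\sigma=\lfloor n^{1/4}/2\rfloor$. □

---

The proof of Theorem 6.2 rests on the following counting lemma.

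**Lemma A.1 (Hidden Symbols).** *Consider $N$ boxes of $b$ cells each. Independently in each box, one uniform cell holds a uniform symbol from $[L]$, and the other cells are blank. A deterministic algorithm that inspects at most $Q$ cells outputs all $N$ symbols correctly with probability at most $L^{-N}(1+L/b)^Q$.*

PROOF. We may assume that no cell is inspected twice. A transcript with $h$ non-blank answers is determined by the times and symbols of those answers, so there are at most $\binom QhL^h$ such transcripts. Each fixes the output and $h$ of the positions. Hence at most $b^{N-h}$ inputs produce it and are answered correctly. Sum over $h$ and divide by the number $(bL)^N$ of inputs. □

**Theorem 6.2 (Ladder Bound).**

PROOF. *Instances.* Let $a=\lfloor n/8\rfloor$. Partition $D$ into sets $A,A',Z,B$ with $|A|=|A'|=a$ and $|Z|=\lfloor n/2\rfloor$, so that $|B|\ge n/4$. Write $Z=\{z_1,z_2,\dots\}$. For each $i$, choose an additional value $\varepsilon_{i,L}>\varepsilon_{i,L-1}$, smaller than $\varepsilon_{i+1,1}$ if $i<w$.

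Put $g_0=0$ and $g_i=m_i-i-2$. Then $0\le g_1\le\dots\le g_w\le|Z|$. For each $p\in A$, define the following distances.

- Object $p$ has its own partner $p'\in A'$, at distance $\varepsilon_{1,1}$.
- For $g_{i-1}<t\le g_i$, let $d(p,z_t)=\varepsilon_{i,1}$.
- For each *level* $i\in[w]$, there are a position $y(p,i)\in B$ and a symbol $x(p,i)\in[L]$. The positions of $p$ are distinct, and $d(p,y(p,i))=\varepsilon_{i,x(p,i)}$.

All other distances between distinct objects equal a fixed value larger than $\varepsilon_{w,L}$. Only the positions and symbols vary between instances.

At the query $(\varepsilon_{i,j},m_i)$, the neighborhood of $p$ has size
$$2+g_i+(i-1)+\mathbf 1[x(p,i)\le j]=m_i-1+\mathbf 1[x(p,i)\le j].$$
The neighborhood of $p'$ is $\{p,p'\}$, so $p'$ is not a core. It is non-noise exactly if $p$ is a core, that is, if $x(p,i)\le j$. The $L-1$ queries of level $i$ therefore determine all symbols of that level.

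*General queries.* Fix disjoint sets $B_1,\dots,B_w\subseteq B$ of size $b=\lfloor|B|/w\rfloor\ge n/(8w)$. Draw $y(p,i)\in B_i$ and $x(p,i)\in[L]$ independently and uniformly. The sets $\{p\}\times B_i$ are $aw$ boxes. Each evaluation either inspects one cell or returns a value known in advance.

Fix a string of $S$ bits. Run all ladder queries with this string as the index, cutting each off after $T$ evaluations. By Lemma A.1, all symbols are recovered with probability at most $L^{-aw}(1+L/b)^{wLT}$. Every instance succeeds with its own index, so the union bound gives
$$1\le2^SL^{-aw}(1+8wL/n)^{wLT}.$$
Take logarithms and use $\log(1+z)\le1.5z$.

*Radius-bounded queries.* Now draw the levels in order, with $y(p,i)$ uniform among the $|B|-i+1\ge n/8$ positions not yet used by $p$. Fix the index string again. Let $E_i$ be the event that the queries of level $i$ recover all symbols of level $i$.

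These queries cannot distinguish the distances of later levels from the default distance. Hence $E_i$ depends only on levels $1,\dots,i$. Conditioned on any outcome of the earlier levels, level $i$ consists of $a$ independent boxes. Lemma A.1 bounds the conditional probability of $E_i$ by $L^{-a}(1+8L/n)^{LT}$. Multiplying over $i$ and summing over the index strings gives
$$1\le2^SL^{-aw}(1+8L/n)^{wLT},$$
and taking logarithms proves the second claim. □

---

**Corollary 6.3 (Cost of Two Parameters).**

PROOF. Let $a=\lfloor n/8\rfloor\ge n/16$ and $W=\min\{K-2,a\}\ge K/16$. With $m_i=i+2$, the set $\Pi_K$ contains a $(w,L)$-ladder for all $w\le W$ and $L\ge2$.

**(a)** Take $w=W$ and $L=\lfloor n^{\delta/2}\rfloor$. In both cases, the term containing $T$ in Theorem 6.2 is at most $12Wn$. Thus $S\ge aW\log L-12Wn=\Omega(nK\log n)$ bits, which is $\Omega(nK)$ words.

**(b)** Take $L=2$ and $w=\lceil2S/a\rceil$. Then $w\le33S/n\le W$ and $aw-S\ge aw/2$. Theorem 6.2 gives $T\ge an/(96w)=\Omega(n^3/S)$. For radius-bounded queries, it gives $T\ge an/96$.

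*Jaccard distance.* The instances use $v=wL+1$ possible positive distances, and only their order matters. For each pair of objects whose distance is the $j$-th smallest of these values, create $v-j$ tokens that belong to these two objects only. Pad every object with private tokens to a set of size $z=nv$. The Jaccard distance of that pair is then $1-(v-j)/(2z-v+j)$. This is positive, strictly increasing in $j$, and the same for every instance. Since $\Pi_K$ contains all radii, the ladder can be chosen from these values. □

---

**Theorem 6.4 (Width Dichotomy).**

PROOF. Theorem 4.3 shows that (a) implies (b), and (b) clearly implies (c). For the remaining implication, we may decrease $\delta$ so that $\delta<1$ and $T\le n^{2-\delta}$ for large $n$. Consider a large $n$ with $w_n\ge2$, and put
$$v=\min\{w_n,\lfloor(\delta/2)\log n\rfloor\}\ge2.$$
We show that $S=\Omega(vn\log n)$. An index of $O(n)$ words then forces $v=O(1)$, and hence $w_n=O(1)$.

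*Instances.* Take an antichain $(\varepsilon_i,m_i)_{i\in[v]}$ in increasing order. Let $h=\lfloor n/2^{v+1}\rfloor$ and $V=\{0,1\}^v\times[h]$, so that $n/4\le|V|\le n/2$. The remaining objects are $z_0,\dots,z_{\zeta-1}$, where $\zeta\ge n/2$. Define
$$C_i=\Big\{(x,j)\in V:\ \sum_{l\ne i}x_l\text{ is even}\Big\}.$$
Flipping bit $i$ groups the blocks $\{x\}\times[h]$ of $C_i$ into $2^{v-2}$ pairs. Between the two blocks of each pair, choose an arbitrary perfect matching, and give its edges length $\varepsilon_i$. We call these the edges of *level* $i$. All levels together have $N=v|V|/4\ge vn/16$ edges. The number of choices is $(h!)^{N/h}\ge(h/e)^N$.

Next we add padding that is independent of the matchings. Number the objects of $V$ by $0,\dots,|V|-1$. Put $g_0(p)=0$ and
$$g_i(p)=m_i-2-|\{l<i:p\in C_l\}|.$$
This sequence is nondecreasing in $i$, and $g_i(p)\le m_i-2<\zeta$. For $g_{i-1}(p)<t\le g_i(p)$, set $d(p,z_{(p+t)\bmod\zeta})=\varepsilon_i$. All other distances between distinct objects equal a fixed value larger than $\varepsilon_v$.

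*Answers.* At $(\varepsilon_i,m_i)$, the neighborhood of $p\in V$ has size
$$1+g_i(p)+|\{l\le i:p\in C_l\}|=m_i-1+\mathbf 1[p\in C_i].$$
Since $|V|\le\zeta$, a padding object has at most one neighbor in $V$ for each $t\le m_i-2$. Its neighborhood has size at most $m_i-1$. The set of cores is therefore exactly $C_i$.

An edge of level $l\ne i$ flips bit $l$, so it cannot have both ends in $C_i$. The core graph is thus precisely the matching of level $i$, and any exact clustering reveals it. The $v$ answers together determine the instance.

*Counting.* Fix an index string and run the $v$ queries. Ignore repeated evaluations and those whose value is the same in all instances. At most $Q=vT$ evaluations remain. Each has two possible outcomes, matched or unmatched, and at most $N$ outcomes are "matched". The number of transcripts is at most
$$\sum_{j\le N}\binom Qj\le\binom{Q+N}N\le\big(e(1+Q/N)\big)^N.$$
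The index and the transcript determine the instance, so
$$S\ge N\log\frac h{e^2(1+Q/N)}.$$
We have $h\ge n^{1-\delta/2}/4$ and $1+Q/N\le17n^{1-\delta}$. Consequently,
$$S\ge\frac{vn}{16}\left(\frac\delta2\log n-\log(68e^2)\right)=\Omega(vn\log n).\qquad\square$$
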